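# A Short Proof of Stability and Optimality for Two-arcs Routing through Artificial Currencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An artificial currency, spent on a fast route and earned on a slow one, can steer self-interested commuters to the system optimum. Salazar, Paccagnan, Agazzi and Heemels established this for two parallel arcs, assuming that one arc is always the faster, that the prices are co-prime integers balancing spending and earning at the optimum, and that agents stay at home with positive probability. Their theorem says that the currency distribution has a globally asymptotically stable equilibrium with system-optimal flows. We give a short, self-contained proof. An agent who pays whenever she can moves by a rotation modulo the sum of price and reward, and therefore reaches one fixed balance. This single trajectory yields a contraction. It replaces the Perron–Frobenius theorem and the primitivity hypothesis of the original proof, a hypothesis that can fail within the model. We also show that the flows converge for arbitrary real balanced prices, at a rate independent of the urgency distribution, when the initial balances lie in the model's invariant interval.

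## I. Introduction

Commuters who choose their routes selfishly can cause far more congestion than a central operator would. Monetary tolls correct this, but they weigh most heavily on users with low incomes. Salazar, Paccagnan, Agazzi and Heemels [1] studied an alternative based on a non-tradable currency, called *Karma* after [2]. On a network with two arcs, an agent pays $p_1$ for the fast arc and receives $r_2$ for the slow one, and she decides each day according to her urgency. Their main result [1, Theorem V.1] concerns prices that conserve Karma at the system optimum. It states that, under the assumptions recalled below, the Karma distribution has a globally asymptotically stable equilibrium and that its flows are optimal.

This paper derives the result from one observation: paying $p_1$ and receiving $r_2$ are the same move modulo $p_1+r_2$.

*Related work:* The argument in [1] computes the best response separately on four Karma ranges and assembles a transition matrix from a six-case recursion. It then states without proof that this matrix is primitive and applies the Perron–Frobenius theorem. Optimality follows from Karma conservation. The authors also remark that Doeblin's theorem could be used, but do not verify its hypothesis. Pedroso, Heemels and Salazar [3] extend the model to $n$ arcs. They note that their chain need not be irreducible, and they assume convergence of the flows. Weighted users are considered in [4] and learned prices in [5]. We are not aware of an earlier simplification of the proof in [1].

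Several of our ingredients are known. The model, the best response rule and the conservation argument are due to [1]. The passage from one uniformly reachable state to a contraction is the classical argument of Markov and Doeblin [6, Ch. 2]. Reading a walk with two step sizes as a rotation is familiar from Christoffel words [7]. The binomial estimate behind Section V is a linear instance of asymptotic regularity for averaged iterations [8], [9]. We prove everything that we use, so these references serve only as attribution.

*Statement of contributions:* First, we prove [1, Theorem V.1] in full by following one agent along one trajectory. The proof needs no eigenvalues, no irreducibility and no case distinction on prices or reference levels, and it gives an explicit geometric rate. It also covers the sensitivity distributions for which the matrix of [1] is not primitive. Second, we obtain the best response from a single comparison, by measuring Karma in affordable fast trips. Third, for agents starting in the invariant Karma interval, we prove convergence of the flows without assuming commensurate prices.

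*Organization:* Section II recalls the model and Section III the agents' decision rule. Section IV states the main theorem and compares the two proofs. Section V treats arbitrary price ratios, and Section VI concludes. The proofs are in the appendices, with that of the main theorem in Appendix II.

## II. Problem Formulation

We describe the two-arcs model of [1], first for the operator and then for a single agent.

### A. Central Operator's Problem

A continuum of agents of total mass one commutes on days $t=0,1,\dots$. Each day, independently of everything else, an agent stays at home with probability $P_{\rm home}$ and travels with probability $P_{\rm go}=1-P_{\rm home}$. A flow $x=(x_1,x_2)^\top\ge0$ is admissible if $x_1+x_2=P_{\rm go}$. It causes a discomfort $d_j(x_j)$ on arc $j$.

The operator wants the flows to converge to an admissible flow $x^\star$ that minimizes a societal cost. The form of this cost plays no role here. The operator charges $p_1>0$ on arc 1 and awards $r_2>0$ on arc 2, where

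$$p_1x_1^\star=r_2x_2^\star. \tag{1}$$

Write $p=(p_1,-r_2)^\top$ and $m=p_1+r_2$. The net Karma that the population earns under an admissible flow $x$ is

$$r_2x_2-p_1x_1=m\,(x_1^\star-x_1), \tag{2}$$

since both sides equal $r_2P_{\rm go}-mx_1$ by (1).

### B. Individual Agent's Problem

An agent has a Karma balance $k$, a fixed reference $k_{\rm ref}\ge0$ and an integer planning horizon $T\ge1$. Her daily sensitivities $s\ge0$ are i.i.d., with a density and a finite mean $\bar s$. The horizon and the density are common to all agents. A random variable with a density is not almost surely constant, so

$$q:=P(s>\bar s)>0.$$

**Problem 1** (Individual Agent's Problem). *Given the flows $x$, a traveling agent selects today's arc $y\in\{0,1\}^2$ and an average future choice $\bar y\in[0,1]^2$, with $\mathbf 1^\top y=\mathbf 1^\top\bar y=1$, by solving*

$$
\begin{aligned}
\min_{y,\bar y}\quad & s\,d(x)^\top y+T\bar s\,d(x)^\top\bar y\\
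\text{s.t.}\quad & k-p^\top y-T\,p^\top\bar y\ge k_{\rm ref},\qquad p^\top y\le k .
\end{aligned}
$$

*Her balance then becomes $k-p^\top y$. An agent at home keeps her balance.*

The flow $x(t)$ on day $t$ is a Wardrop equilibrium, that is, a flow reproduced by the agents' best responses to it.

### C. Discussion

The following standing assumption is also made in [1].

**Assumption 1** (Positive Optimum and Ordered Arcs). *Both entries of $x^\star$ are positive, and $d_1(x_1)<d_2(x_2)$ for all admissible $x$.*

In particular, $P_{\rm go}>0$. We do not need the further condition $r_2/p_1\in[1/T,T]$ imposed in [1].

## III. Best Response Strategy

This section expresses the agents' behavior through one threshold. As in [1], let

$$
\begin{aligned}
k_{\rm inf}&=\max\{0,\;k_{\rm ref}-(T+1)r_2\},\\
k_{\rm poor}&=\max\{p_1,\;k_{\rm ref}+p_1-Tr_2\},\\
k_{\rm wealthy}&=k_{\rm ref}+(T+1)p_1,
\end{aligned}
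$$

and let every agent start with $k\ge k_{\rm inf}$. Put $\operatorname{sat}(u)=\min\{1,\max\{0,u\}\}$.

**Lemma III.1** (Threshold Rule). *Under Assumption 1, a traveling agent with $k_{\rm inf}\le k<k_{\rm poor}$ takes arc 2. If $k\ge k_{\rm poor}$, she takes arc 1 when $s>\theta(k)$ and arc 2 when $s<\theta(k)$, where*

$$\theta(k)=\bar s\cdot\operatorname{sat}\!\left(\frac{k_{\rm wealthy}-k}{m}\right). \tag{3}$$

This is the rule [1, Eq. (4)], and Appendix I gives a short derivation. A payment leaves at least $k_{\rm poor}-p_1\ge k_{\rm inf}$, so the lemma applies on every day. The rule does not involve $x$, and ties have probability zero. Hence the daily Wardrop equilibrium is unique and is obtained by averaging the rule over the population.

## IV. Mesoscopic Average Behavior

We now turn to the Karma distribution. As in [1], the prices in this section are commensurate and scaled to be co-prime integers. Write

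$$k=k_{\rm poor}-p_1+\varphi+i,\qquad i\in\mathbb Z,\quad\varphi\in[0,1),$$

and call $i$ the agent's *level*. Her $k_{\rm ref}$ and $\varphi$ never change, so we fix them for now. Let $f(i)$ be the probability that a traveling agent at level $i$ takes arc 1. Lemma III.1 gives

$$
f(i)=0\ \text{ for } i<p_1,\qquad
f(i)\ge q\ \text{ for } i\ge p_1,\qquad
f(i)=1\ \text{ for } i\ge Tm+p_1. \tag{4}
$$

Indeed, $k\ge k_{\rm poor}$ is equivalent to $i\ge p_1$, the threshold never exceeds $\bar s$, and $i\ge Tm+p_1$ implies $k\ge k_{\rm wealthy}$. The proof of the main theorem uses nothing else about $f$.

Let $\mathcal I$ be any finite interval of integers containing $0,\dots,(T+1)m-1$, and let $N=|\mathcal I|$. By (4), a payment never leads below $0$ and a reward never leads above $(T+1)m-1$, so agents do not leave $\mathcal I$. With $e_i$ denoting the unit vectors, the distribution of levels evolves as

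$$
\mathbf P_{t+1}=A\mathbf P_t,\qquad
Ae_i=P_{\rm home}\,e_i+P_{\rm go}\big(f(i)\,e_{i-p_1}+(1-f(i))\,e_{i+r_2}\big), \tag{5}
$$

where terms with coefficient zero are omitted. The flows of a probability vector $\mathbf P$ are

$$x_1(\mathbf P)=P_{\rm go}\sum_{i\in\mathcal I}f(i)\mathbf P(i),\qquad x_2(\mathbf P)=P_{\rm go}-x_1(\mathbf P).$$

The system written out in [1, Eqs. (11)–(13)] is the case $r_2\ge p_1$, $k_{\rm ref}\ge Tr_2$, $\varphi=0$ and $N=(T+1)m$, with indices shifted by one. In that case $f$ does not depend on $k_{\rm ref}$, so one vector describes all such agents. The next statement therefore contains [1, Theorem V.1].

**Theorem IV.1** (Stability and Optimality). *Let Assumption 1 hold, let $P_{\rm home}>0$, and let $p_1,r_2$ be co-prime positive integers satisfying (1). Then exactly one probability vector $\mathbf P^{\rm e}$ is an equilibrium of (5), and $x(\mathbf P^{\rm e})=x^\star$. For every initial probability vector $\mathbf P_0$,*

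$$\|\mathbf P_t-\mathbf P^{\rm e}\|_1\le(1-\varepsilon)^{\lfloor t/N\rfloor}\,\|\mathbf P_0-\mathbf P^{\rm e}\|_1, \tag{6}$$

*where $\varepsilon=\min\{P_{\rm home},\,qP_{\rm go}\}^N>0$. In particular, $\mathbf P^{\rm e}$ is globally asymptotically stable.*

We prove the theorem in Appendix II.

Under the same hypotheses, $x(t)\to x^\star$ for every initial distribution of $(k,k_{\rm ref})$ with $k\ge k_{\rm inf}$, even an unbounded one. To see this, condition on $(k(0),k_{\rm ref})$ and choose $\mathcal I$ to contain the initial level. The conditional flows tend to $x^\star$ by the theorem and lie in $[0,1]^2$, so dominated convergence applies to their average.

### A. Comparison with the Spectral Proof

Primitivity requires a path between every ordered pair of levels. Our proof needs only paths *to* level $0$, and a single rule supplies all of them. It thus does part of the work that a verification of primitivity would need, and then replaces the Perron–Frobenius theorem with the triangle inequality.

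The remaining paths need not exist. In the system of [1], take $p_1=2$, $r_2=3$, $T=3$ and $s$ uniform on $[1,3]$, so that $\mathcal I=\{0,\dots,19\}$. An agent can arrive at level $19$ only by taking arc 2 at level $16$. There the threshold (3) equals $2/5$, which is below every possible sensitivity, so she always takes arc 1. Hence $A^t(19,0)=0$ for all $t$, and $A$ is not primitive. The theorem of [1] remains true in this example, by Theorem IV.1.

## V. Arbitrary Price Ratios

If $x_1^\star/x_2^\star$ is irrational, no integer prices satisfy (1), and [1] suggests rounding them. For convergence of the flows, rounding is unnecessary. The following result is independent of Theorem IV.1.

**Proposition V.1** (Distribution-free Convergence of the Flows). *Let Assumption 1 hold, let $P_{\rm home}>0$, and let $p_1,r_2$ be positive real numbers satisfying (1). If every agent starts in her interval $[k_{\rm inf},k_{\rm wealthy}+r_2)$, then for all $t\ge0$,*

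$$|x_1(t)-x_1^\star|\le\frac{T+2}{2}\sqrt{\frac{P_{\rm go}}{(t+1)\,P_{\rm home}}}. \tag{7}$$

Appendix III contains the proof. The bound involves neither the prices nor the sensitivity distribution. It makes no claim about convergence of the Karma distribution.

## VI. Conclusion

For two ordered arcs and co-prime balanced prices, the theorem of [1] rests on three facts. Any agent can spend her way to level $0$, she can wait there by staying at home, and a stationary population earns as much as it spends. The exact form of the best response is immaterial: every decision rule satisfying (4) gives the same conclusion.

Like [1], we assumed that arc 1 is faster under every admissible flow. Without this assumption the transition probabilities depend on the population state, and our argument does not cover that case.

## Appendix I: Proof of Lemma III.1

Let $a=y_1\in\{0,1\}$ and $b=T\bar y_1\in[0,T]$ count the fast trips taken today and planned for later. Since $p^\top y=ma-r_2$, $Tp^\top\bar y=mb-Tr_2$ and $d_1<d_2$, Problem 1 amounts to maximizing $sa+\bar sb$ subject to $ma-r_2\le k$ and

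$$a+b\le z:=\frac{k-k_{\rm ref}+(T+1)r_2}{m}=T+1-\frac{k_{\rm wealthy}-k}{m}.$$

The choice $a=0$ is feasible because $k\ge k_{\rm inf}$. The choice $a=1$ is feasible exactly when $k\ge p_1$ and $z\ge1$, that is, when $k\ge k_{\rm poor}$. For a feasible $a$, the best $b$ is $\min\{T,z-a\}$. The advantage of $a=1$ over $a=0$ is therefore

$$s-\bar s\big(\min\{T,z\}-\min\{T,z-1\}\big)=s-\bar s\operatorname{sat}(T+1-z)=s-\theta(k).\qquad\blacksquare$$

## Appendix II: Proof of Theorem IV.1

*First, we reach level $0$.* Follow an agent who moves every day from $i$ to $i-p_1$ if $i\ge p_1$, and to $i+r_2$ otherwise. Outside $\{0,\dots,m-1\}$ she moves toward this set in steps shorter than $m$, so she enters it. Inside, her move is

$$i\mapsto(i+r_2)\bmod m .$$

Since $\gcd(r_2,m)=1$, she reaches $0$. Her motion is deterministic, so no level repeats before she first gets there, and this takes fewer than $N$ days. Let her then stay at home until day $N$. By (4), each of these $N$ transitions has probability at least $\min\{P_{\rm home},qP_{\rm go}\}$. Thus $A^N(0,i)\ge\varepsilon$ for every $i\in\mathcal I$.

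*Second, we contract.* The matrix $R=A^N-\varepsilon e_0\mathbf 1^\top$ is non-negative with column sums $1-\varepsilon$. If $\mathbf 1^\top v=0$, the triangle inequality gives $\|A^Nv\|_1=\|Rv\|_1\le(1-\varepsilon)\|v\|_1$. Being column-stochastic, $A$ preserves the sum of a vector and does not increase its norm. Hence

$$\|A^tv\|_1\le(1-\varepsilon)^{\lfloor t/N\rfloor}\|v\|_1\qquad\text{whenever }\mathbf 1^\top v=0 .$$

Taking $v=\mathbf P_1-\mathbf P_0$ for one trajectory shows that its increments are summable. It therefore converges to a probability vector $\mathbf P^{\rm e}=A\mathbf P^{\rm e}$. Taking $v=\mathbf P_0-\mathbf P^{\rm e}$ for an arbitrary $\mathbf P_0$ gives (6), and with it uniqueness.

*Third, we balance.* By (5) and (2), one day changes the mean level of a distribution $\mathbf P$ by

$$r_2x_2(\mathbf P)-p_1x_1(\mathbf P)=m\big(x_1^\star-x_1(\mathbf P)\big).$$

At $\mathbf P^{\rm e}$ the change is zero, so $x(\mathbf P^{\rm e})=x^\star$. $\blacksquare$

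## Appendix III: Proof of Proposition V.1

Averaging preserves (7), so we may fix $k_{\rm ref}$ and $k(0)$. By Lemma III.1, the balance almost surely remains in $[k_{\rm inf},k_{\rm wealthy}+r_2)$, an interval of length at most $(T+2)m$. Let $u_\ell$ be the expected balance after $\ell$ trips, measured from the midpoint of this interval. Then $|u_\ell|\le(T+2)m/2$.

The number of trips in $n$ days is independent of the sensitivities drawn on successive trips and has the law $\beta_n(\ell)=\binom n\ell P_{\rm go}^\ell P_{\rm home}^{n-\ell}$. The expected balance after $n$ days, measured from the same midpoint, is thus $\sum_\ell\beta_n(\ell)u_\ell$. Set $n=t+1$. Using (2) and the identity $\beta_{n-1}(\ell)=\beta_n(\ell)\,(n-\ell)/(nP_{\rm home})$, we obtain

$$
m\big(x_1^\star-x_1(t)\big)=\sum_{\ell=0}^n\big(\beta_n(\ell)-\beta_{n-1}(\ell)\big)u_\ell
=\sum_{\ell=0}^n\beta_n(\ell)\,\frac{\ell-nP_{\rm go}}{nP_{\rm home}}\,u_\ell .
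$$

The Cauchy–Schwarz inequality and the binomial variance give $\sum_\ell\beta_n(\ell)\,|\ell-nP_{\rm go}|\le\sqrt{nP_{\rm go}P_{\rm home}}$. Together with the bound on $|u_\ell|$, this yields (7). $\blacksquare$

## References

[1] M. Salazar, D. Paccagnan, A. Agazzi and W. P. M. H. Heemels, "Urgency-aware optimal routing in repeated games through artificial currencies," *European Journal of Control*, vol. 62, pp. 22–32, 2021. Theorem and equation numbers, and our comments on the proof, refer to arXiv:2011.11595.

[2] A. Censi, S. Bolognani, J. G. Zilly, S. S. Mousavi and E. Frazzoli, "Today me, tomorrow thee: Efficient resource allocation in competitive settings using karma games," in *Proc. IEEE Intelligent Transportation Systems Conference*, 2019, pp. 686–693.

[3] L. Pedroso, W. P. M. H. Heemels and M. Salazar, "Urgency-aware routing in single origin-destination itineraries through artificial currencies," arXiv:2303.16945, 2023.

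[4] L. Pedroso, A. Agazzi, W. P. M. H. Heemels and M. Salazar, "Fair artificial currency incentives in repeated weighted congestion games: Equity vs. equality," arXiv:2403.03999, 2024.

[5] D. van de Sanden, M. Schoukens and M. Salazar, "A data-driven pricing scheme for optimal routing through artificial currencies," arXiv:2211.14793, 2022.

[6] D. W. Stroock, *An Introduction to Markov Processes*. Springer, 2005.

[7] J. Berstel, A. Lauve, C. Reutenauer and F. V. Saliola, *Combinatorics on Words: Christoffel Words and Repetitions in Words*. American Mathematical Society, 2009.

[8] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," *Lecture Notes in Pure and Applied Mathematics*, vol. 178, pp. 51–81, 1996.

[9] R. Cominetti, J. A. Soto and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, no. 2, pp. 757–772, 2014.
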